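# A Modulus of Continuity for Non-Stochastic Control: Minimax Regret and the Price of Unknown Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the regret of controlling an unknown, partially observed linear system depends on what the learner knows about it beforehand. Let the plant have scalar input and output and lie in a convex, symmetric class. Let $\omega(\delta)$ be the largest $\mathcal H_\infty$ norm of a member whose $\mathcal H_2$ norm is at most $\delta$. Up to logarithmic factors, the minimax regret under adversarial noise is $\min_N\{N+T\omega(N^{-1/2})^q\}$. Here $q=1$ for adaptively chosen convex losses and $q=2$ for strongly convex losses. The formula holds for every suitably normalized class whose impulse responses have $O(1/n)$ tails, and for the class defined by any decay function, however slow.

We also show that prior knowledge of the decay cannot be removed for free, and we identify all guarantees attainable without it. For example, with strongly convex losses and decay rate $1-\gamma$, the minimax regret is $\widetilde\Theta(\sqrt{T/\gamma})$. Yet every learner with $\widetilde O(\sqrt T)$ regret on one-step plants suffers $\widetilde\Omega(\min\{T,\sqrt T/\gamma\})$ on that class.

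## 1 Introduction

In non-stochastic control, a learner steers a linear system through adversarial disturbances and losses, and competes with the best linear controller in hindsight. The system is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t. \tag{1.1}$$

The learner chooses the inputs $u_t$ and sees only the outputs $y_t$.

For an unknown system, Simchowitz, Singh and Hazan [SSH20] obtained regret $\widetilde O(T^{2/3})$ with convex losses and $\widetilde O(\sqrt T)$ with strongly convex losses. The hidden dimension plays no role in their bounds. The plant is described by a *decay function*, which bounds the tails of its impulse response and which the learner must know. The bounds deteriorate quickly as the decay slows, and the authors leave the removal of this knowledge to future work.

This paper determines how far their guarantees can be improved in both respects.

1. The minimax regret over a class of plants is governed by one function, the modulus of continuity of the $\mathcal H_\infty$ norm with respect to the $\mathcal H_2$ norm (Theorem 1). This gives the optimal rate for every decay function.
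2. No learner is optimal for all decay functions, or even for two different polynomial ones. The optimal trade-offs form a one-parameter family, which we determine up to logarithmic factors (Theorem 2).
3. A polynomial-time algorithm attains every member of this family. It needs no smoothness of the losses, no stochastic component in the noise, and no decay assumption on the comparators.

**Organization:** Section 2 states the assumptions, and Section 3 introduces the modulus. Section 4 gives the algorithm and the main results. Sections 5 and 6 prove the lower and upper bounds, and Section 7 concludes.

### 1.1 Problem Setting

**Dynamical Model:** Inputs and outputs are scalar, and the hidden dimension is arbitrary. Let $G^{[i]}=CA^{i-1}B$ for $i\ge1$. Let $z_t$ be the output under zero input, called *Nature's y* in [SSH20]. Then

$$y_t=z_t+(Gu)_t,\qquad (Gu)_t:=\sum_{i=1}^{t-1}G^{[i]}u_{t-i}.$$

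We identify the plant with the sequence $G$. Over $T$ rounds, every pair $(G,z)$ is realized by a stable system (1.1), with $A$ a shift matrix, $w=0$ and $e=z$.

**Interaction Model:** In round $t\le T$, the learner sees $y_t$ and chooses any $u_t\in\mathbb R$, possibly at random. It then sees a loss function $\ell_t$ and pays $\ell_t(y_t,u_t)$. The noise is oblivious, meaning independent of the learner's inputs and coins. The loss $\ell_t$ may depend on $u_{1:t-1}$.

**Loss and Noise Regimes:** Regime $q=1$ allows all convex losses. Regime $q=2$ requires strong convexity in the input. These include the two regimes of [SSH20], whose losses are adaptive in the convex case and oblivious in the strongly convex case.

### 1.2 Contributions

Table 1 specializes the results to geometric and polynomial decay.

| Losses | Decay $\psi(n)$ | [SSH20] | Minimax regret | Best regret of a learner that is optimal on one-step plants |
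|---|---|---|---|---|
| Convex | $(1-\gamma)^{n-1}$ | $\gamma^{-4/3}T^{2/3}$ | $\gamma^{-1/3}T^{2/3}$ | $\gamma^{-1/2}T^{2/3}$ |
| Convex | $n^{-a}$ | $T^{\frac23+\frac2{3a}}$ | $T^{\frac{2a+1}{3a+1}}$ | $T^{\frac{4a+3}{6a+3}}$ |
| Strongly convex | $(1-\gamma)^{n-1}$ | $\gamma^{-3}\sqrt T$ | $\gamma^{-1/2}\sqrt T$ | $\gamma^{-1}\sqrt T$ |
| Strongly convex | $n^{-a}$ | $T^{\frac12+\frac3a}$ | $T^{\frac{2a+1}{4a+1}}$ | $T^{\frac{a+1}{2a+1}}$ |

*Table 1. Rates omit logarithms and are capped at $T$. The third column evaluates Theorems 3 and 5 of [SSH20] at the shortest memory they permit. The last two columns are tight.*

The lower bounds use one construction. To hide a model error $\Delta$, the adversary passes white noise through $\Delta$ itself and adds the result to the output. The learner's experiments then merely shift the mean of this white noise. The disturbance needed is proportional to the $\mathcal H_2$ norm of $\Delta$, while the damage done by ignoring $\Delta$ is set by its $\mathcal H_\infty$ norm.

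The algorithm avoids estimating Nature's y's. It uses the fact that every comparator's input is exactly a fixed linear function of the learner's own inputs and outputs.

### 1.3 Prior Work

**The non-stochastic control problem.** The model is due to [ABHKS19], and [HKS20] obtained $T^{2/3}$ regret for unknown, fully observed systems. The closest results to ours are [SSH20] and [Sim20]. The latter attains $\widetilde O(\sqrt T)$ for strongly convex losses and fully adversarial noise, under geometric decay. With Gaussian noise and oblivious convex losses, $\sqrt T$ is attainable for fully observed systems [CCK22]. For known systems, [KDK23] study unbounded memory, and [Xu26] competes with the whole $\ell_1$ ball of disturbance responses. To our knowledge, the optimal dependence on the decay of an unknown plant has not been determined.

**Lower bounds for classical control models.** Bounds of order $\sqrt T$ are known for parametric LQR and LQG [SF20, CCK20, ZS22, Liu26]. Like [CCK20], our strongly convex construction compares plants on which the input has almost no effect.

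**Nonparametric estimation and adaptation.** Describing minimax risk by a modulus of continuity is the method of Donoho and Liu [DL91, Don94]. Our separation argument follows that work. In transfer function estimation with stochastic noise, adaptation to the decay is essentially free [Gol98], and our model selection is a variant of Lepski's rule [Lep90]. In bandits, adaptation to smoothness is impossible [LC18], and [Had19] found the optimal trade-off. Theorem 2 has the same form as that result.

**Algorithmic tools.** We use exponentiated gradient [KW97], the treatment of memory in [AHM15], and the constraint penalty of [CO18]. Absorbing model error into curvature is an idea of [SSH20]. Random inputs identify systems under oblivious noise [SBR19], and [WJ20] study active input design. Our design uses iterative reweighting in the style of [Cla95].

## 2 Assumptions and Regret Benchmark

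Write $\|G\|_1$ and $\|G\|_2$ for the sequence norms; the second is the $\mathcal H_2$ norm. Let $\check G(\theta)=\sum_iG^{[i]}e^{-\iota\theta i}$ and $\|G\|_{\mathcal H_\infty}=\max_\theta|\check G(\theta)|$. We often use $\|Gv\|_2\le\|G\|_{\mathcal H_\infty}\|v\|_2$ for $v\in\mathbb R^T$. Define

$$\psi_G(n)=\sum_{i\ge n}|G^{[i]}|,\qquad \tau(G)=\sum_i\min\{i,T\}|G^{[i]}|=\sum_{n=1}^T\psi_G(n).$$

Let $G_{\le h}$ be $G$ truncated to its first $h$ coefficients. Let $D=(1,0,0,\dots)$ be the unit delay, and let $\mathrm{clip}_b$ be the projection onto $[-b,b]$.

**Assumption 1 (Normalization).** We have $\|G\|_1\le1$ and $|z_t|\le1$.

**Assumption 2 (Losses).** Each $\ell_t$ is convex. On the centered ball of any radius $b\ge1$, it is $Lb$-Lipschitz and takes values in $[0,Lb^2]$. In regime $q=2$, the function $\ell_t(y,u)-u^2$ is also convex.

**Definition 2.1 (Plant Classes).** A class $\mathcal G$ is *admissible* if it is convex, satisfies $\mathcal G=-\mathcal G$, contains $D$, and lies in the unit $\ell_1$ ball. A *decay function* is a non-increasing $\psi$ with $\psi(1)=1$ and limit zero. It defines the admissible class $\mathcal G_\psi=\{G:\psi_G\le\psi\}$. The smallest such class consists of the *one-step plants*, $\mathcal G_{\rm one}=\{bD:|b|\le1\}$.

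**Regret with LDC Benchmark.** A stabilizing linear dynamic controller (LDC) produces inputs $u^M_t=\sum_{i=0}^{t-1}M^{[i]}z_{t-i}$ for a summable sequence $M$ [SSH20, proof of Theorem 1]. On the realized losses and noise, set

$$J(v)=\sum_{t=1}^T\ell_t\big(z_t+(Gv)_t,\,v_t\big),\qquad \mathrm{Regret}=J(u)-\inf_{\|M\|_1\le R}J(u^M).$$

Let $\mathrm{Reg}_q(\mathsf{alg},\mathcal G)$ be the supremum of the expected regret over plants in $\mathcal G$ and adversaries of regime $q$.

The lower bounds use only the comparators $v=bz$ with $|b|\le1$. These are the LDCs $u=b(y-Gu)$. They belong to every benchmark class of [SSH20] that permits unit gain.

We fix $R\ge1$ and $L\ge700$. The notation $\lesssim$ hides constants that depend only on $L$, $R$ and, where it appears, the constant $\kappa$ of Theorem 1. We assume that $T$ exceeds such a constant. No constant depends on $\psi$.

## 3 The Modulus of a Plant Class

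**Definition 3.1 (Modulus and Regret Profile).** For admissible $\mathcal G$ and $N\ge1$, let

$$\omega_{\mathcal G}(\delta)=\sup\{\|G\|_{\mathcal H_\infty}:G\in\mathcal G,\ \|G\|_2\le\delta\},$$

$$\Phi_q(N,\mathcal G)=N+T\,\omega_{\mathcal G}(N^{-1/2})^q,\qquad \Phi^\star_q(\mathcal G)=\inf_{N\ge1}\Phi_q(N,\mathcal G).$$

One should read $N$ as the cost of exploration and $\omega_{\mathcal G}(N^{-1/2})$ as the model error that remains afterwards. Admissibility gives

$$\delta\le\omega_{\mathcal G}(\delta)\le1\quad(\delta\le1),\qquad \omega_{\mathcal G}(b\delta)\le b\,\omega_{\mathcal G}(\delta)\quad(b\ge1). \tag{3.1}$$

In particular, $\Phi_q(N,\mathcal G)\ge N+T/N\ge2\sqrt T$.

**Lemma 3.1 (Modulus of a Decay Class).** Let $h=h_\psi(N)$ be the least integer $h\ge1$ with $\psi(h+1)\le\sqrt{h/N}$. Then $h\le\lceil N\rceil$ and

$$\tfrac12\sqrt{h/N}\le\omega_{\mathcal G_\psi}(N^{-1/2})\le2\sqrt{h/N}.$$

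The lower bound is witnessed by the moving average $H^{[i]}=\mathbb 1\{i\le h\}/(2\sqrt{hN})$.

*Proof.* The bound on $h$ follows from $\psi\le1$. The upper bound follows from $\|G\|_{\mathcal H_\infty}\le\sqrt h\|G\|_2+\psi(h+1)$.

The moving average has $\|H\|_2\le N^{-1/2}$ and $\|H\|_{\mathcal H_\infty}=\|H\|_1=\frac12\sqrt{h/N}$. It lies in $\mathcal G_\psi$ provided $\|H\|_1\le\psi(h)$. This is clear for $h=1$. For $h\ge2$, minimality gives $\psi(h)>\sqrt{(h-1)/N}\ge\|H\|_1$. ∎

## 4 Algorithmic Description & Main Results

The algorithm first estimates a list of linear functionals $\langle k_j,G\rangle=\sum_{i\le n}k_j^{[i]}G^{[i]}$. It moves input power toward those that the noise obscures.

**Algorithm 1 (Estimation of Linear Functionals).** The input is a list $k_1,\dots,k_m\in\mathbb R^n$ with $\|k_j\|_2\le1$.

Let $K_j$ be the $2n\times2n$ circulant matrix whose $(t,s)$ entry is $k_j^{[i]}$ if $t-s\equiv i \pmod{2n}$ with $1\le i\le n$, and zero otherwise. Set $\rho=(16\log T)^{-1/2}$ and initialize weights $\lambda_j=1/m$. Run $r=\lceil160\log T\rceil$ trials of $2n$ rounds each:

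1. Set $\Sigma=I+\sum_j\lambda_jK_j^\top K_j$. Draw $\xi\sim\mathcal N(0,I_{2n})$ and play the entries of $\rho\Sigma^{1/2}\xi$, clipped to $[-1,1]$.
2. Let $\bar y\in\mathbb R^{2n}$ be the outputs, with the first $n$ replaced by zero. Compute $Y_j=\Sigma^{-1/2}K_j^\top\bar y$ and record the estimate $\xi^\top Y_j/(\rho n)$.
3. Call $j$ *noisy* if $\|Y_j\|_2^2>8\|\bar y\|_2^2$. Double the weights of the noisy indices and renormalize.

For each $j$, return the median $\hat\mu_j$ of its $r$ estimates.

**Algorithm 2 (Control from the Input-Output History).** The inputs are a model $\hat G$ and a start time $T_0$. Set

$$\Lambda=3LR,\qquad V=16\Lambda R^2,\qquad \nu=\frac1V\sqrt{\frac{\log(4T)}{T(1+\tau(\hat G))}}.$$

Maintain exponential weights, initially uniform and with step size $\nu$, on the $4T$ vertices of the $\ell_1$ ball of radius $2R$ in $\mathbb R^{2T}$. Let $\beta_t$ be the weighted mean of the vertices. For $t>T_0$:

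1. Form $\mathbf v_t=(y_t,\dots,y_{t-T+1},u_{t-1},\dots,u_{t-T})$, with zeros for nonpositive times.
2. Compute $\tilde u_t=\langle\beta_t,\mathbf v_t\rangle$ and play $u_t=\mathrm{clip}_R(\tilde u_t)$. Let $\chi_t=\mathrm{sign}(\tilde u_t-u_t)\in\{-1,0,1\}$.
3. Take $(g^y_t,g^u_t)\in\partial\ell_t(y_t,u_t)$. Update the weights with the linear loss $\langle\nabla_t,\cdot\rangle$, where

$$\nabla_t=(g^u_t+2\Lambda\chi_t)\mathbf v_t+g^y_t\sum_{i=1}^{t-T_0-1}\hat G^{[i]}\mathbf v_{t-i}.$$

To combine the two, let $\mathcal F$ consist of the $8T$ functionals $\mathrm{Re}\,\check G(\theta)$ and $\mathrm{Im}\,\check G(\theta)$ at $4T$ equally spaced frequencies.

**Algorithm 3 (Control with Unknown Decay).** The input is a budget $N\ge1$. Set $n=\lceil N\rceil$ and $\delta=3400\sqrt{\log T/N}$.

1. Run Algorithm 1 on the functionals $\langle k_{f,h},G\rangle=f(G_{\le h})/\sqrt h$, for $f\in\mathcal F$ and $1\le h\le n$.
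2. Let $\hat G$ be a shortest filter with $\|\hat G\|_1\le1$ and $|\langle k_{f,h},\hat G\rangle-\hat\mu_{f,h}|\le2\delta$ for all $f,h$. Set $\hat G=0$ if there is none.
3. Run Algorithm 2 with $\hat G$ for the remaining rounds.

Step 2 requires at most $n+1$ linear programs, so the running time is polynomial in $T$.

### 4.1 Main Results

**Theorem 1 (Minimax Regret).** Let $\mathcal G$ be admissible. Suppose that either

- (i) $\psi_G(n)\le\kappa/n$ for all $G\in\mathcal G$ and $n\ge1$, or
- (ii) $\mathcal G=\mathcal G_\psi$ for some decay function $\psi$.

Then, for $q\in\{1,2\}$,

$$\frac{\Phi^\star_q(\mathcal G)}{\log T}\ \lesssim\ \inf_{\mathsf{alg}}\mathrm{Reg}_q(\mathsf{alg},\mathcal G)\ \lesssim\ \Phi^\star_q(\mathcal G)\log T.$$

A learner that does not know $\psi$ must, in effect, use the same $N$ for every $\psi$.

**Theorem 2 (The Price of Unknown Decay).** Let $q\in\{1,2\}$.

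(a) Take any algorithm and let $N=\mathrm{Reg}_q(\mathsf{alg},\mathcal G_{\rm one})$. Then, for every decay function $\psi$,

$$\mathrm{Reg}_q(\mathsf{alg},\mathcal G_\psi)\gtrsim\Phi_q(N,\mathcal G_\psi)/\log T.$$

(b) For any $N\ge1$, Algorithm 3 with budget $N$ satisfies, for every decay function $\psi$,

$$\mathrm{Reg}_q(\mathsf{alg},\mathcal G_\psi)\lesssim\Phi_q(N,\mathcal G_\psi)\log T.$$

Thus every learner is matched, up to a factor $O(\log^2T)$ and on all decay classes at once, by Algorithm 3 with some budget. Both lower bounds follow from a statement about two plants.

**Theorem 3 (Two-Plant Lower Bound).** There are universal constants $c,C>0$ with the following property. Let $G_0=\frac12D$ if $q=1$, and $G_0=0$ if $q=2$. Suppose that $\mathrm{Reg}_q(\mathsf{alg},\{G_0\})\le N$, where $N\ge1$. Let $\Delta$ satisfy

$$\|\Delta\|_1\le\frac1{128},\qquad \|\Delta\|_2\le\frac{c}{\sqrt{N\log T}},\qquad \tau(\Delta)\le\frac T2\|\Delta\|_{\mathcal H_\infty}.$$

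Then

$$\mathrm{Reg}_q(\mathsf{alg},\{G_0+\Delta\})\ge cT\|\Delta\|^q_{\mathcal H_\infty}-CN.$$

For $q=2$, the proof uses only oblivious quadratic losses with Hessian $2I$, and noise with an independent component of constant variance. The lower bounds therefore also hold in the narrower *semi-adversarial* model of [SSH20].

**Example 4.1 (Table 1).** For $\psi(n)=n^{-a}$, we have $h_\psi(N)\asymp N^{1/(2a+1)}$, so $\Phi_q\asymp N+TN^{-qa/(2a+1)}$. For $\psi(n)=(1-\gamma)^{n-1}$, we have $h_\psi(N)=\widetilde\Theta(\min\{1/\gamma,N\})$. Minimizing over $N$ gives the fourth column. Taking $N=T^{2/(2+q)}$ gives the fifth. At $q=2$ and $\gamma=T^{-1/2}$, the two rates are $T^{3/4}$ and $T$.

**Example 4.2 (One Unknown Parameter).** Consider $x_{t+1}=(1-\gamma)x_t+b\gamma u_t$ and $y_t=x_t+e_t$, where $\gamma\ge2/T$ is known and only $b\in[-1,1]$ is unknown. This plant has $\mathcal H_\infty$ norm $|b|$, $\mathcal H_2$ norm at most $|b|\sqrt\gamma$, and $\tau\le|b|/\gamma$. For $q=2$, Theorem 3 gives regret $\widetilde\Omega(\sqrt{T/\gamma})$. One slow mode is thus as hard as the entire class with that decay.

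**Example 4.3 (Decay Does Not Determine the Rate).** Take $\psi(n)=1/n$ and $q=2$, so that the minimax regret is $\widetilde\Theta(T^{3/5})$. Now keep only the plants supported on powers of two. They satisfy $\|G\|_{\mathcal H_\infty}\le\sqrt{k+1}\|G\|_2+2^{-k}$ for every integer $k\ge0$. Hence $\omega(\delta)\lesssim\delta\sqrt{\log(2/\delta)}$, and Theorem 1(i) gives $\widetilde\Theta(\sqrt T)$.

## 5 Analysis of the Lower Bound

We compare world 0, with plant $G_0$, and world 1, with plant $G_0+\Delta$. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation in world $i$. Set

$$\epsilon=\|\Delta\|_{\mathcal H_\infty},\qquad \eta=\tfrac1{5000},\qquad Q=3N/\eta,\qquad \sigma=\sqrt Q/\eta.$$

Let $\mathcal E=\sum_{t<T}u_t^2$ be the input energy. Since $u_T$ affects no output, $\|\Delta u\|_2\le\epsilon\sqrt{\mathcal E}$.

### 5.1 The Masking Noise

Choose $\theta_0,\phi_0$ with $\check\Delta(\theta_0)=\epsilon e^{\iota\phi_0}$. Independently draw a uniform phase $\phi\in[0,2\pi)$, variables $e_t$ uniform on $[-\frac14,\frac14]$, and variables $\xi_t\sim\mathcal N(0,\sigma^2)$. In both worlds, let

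$$s_t=\cos(\theta_0t+\phi),\qquad p_t=\cos(\theta_0t+\phi+\phi_0),$$

$$z_t=\tfrac12s_t+e_t+\mathrm{clip}_{1/4}\big((\Delta\xi)_t\big).$$

Then $|z_t|\le1$. The loss $\ell_t$ will be the same function of $(\phi,u_{1:t-1})$ in both worlds.

**Lemma 5.1 (Signal).** The variable $X=\langle p,\Delta z\rangle$ satisfies $|X|\le\epsilon T$ and $\mathbb EX\ge\epsilon T/8$.

*Proof.* The first claim is Cauchy–Schwarz. The vector $p$ has mean zero and is independent of $(e,\xi)$. Also $\mathbb E[p_ts_{t-i}]=\frac12\cos(\theta_0i+\phi_0)$, and $\sum_i\Delta^{[i]}\cos(\theta_0i+\phi_0)=\epsilon$. Therefore

$$\mathbb EX=\frac14\sum_i\big(T-\min\{i,T\}\big)\Delta^{[i]}\cos(\theta_0i+\phi_0)\ge\frac{\epsilon T-\tau(\Delta)}4\ge\frac{\epsilon T}8.\qquad∎$$

**Lemma 5.2 (Masking).** Let $\mathcal A\subseteq\{\mathcal E\le Q\}$ be an event determined by $(\phi,u_{1:T-1},y_{1:T})$. Then $|\mathbb P_0(\mathcal A)-\mathbb P_1(\mathcal A)|\le\eta$.

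*Proof.* Each $(\Delta\xi)_t$ is a centered Gaussian with variance at most $\sigma^2\|\Delta\|_2^2$. If $c$ is small enough, the clipping is ever active with probability at most

$$2T\exp\Big(-\frac1{32\sigma^2\|\Delta\|_2^2}\Big)\le\frac\eta4.$$

Remove the clipping in both worlds. This changes the difference of probabilities by at most $\eta/2$. The outputs become

$$y=G_0u+\tfrac12s+e+\Delta\zeta,$$

where $\zeta=\xi$ in world 0 and $\zeta=\xi+u$ in world 1.

Next, stop the learner at the first $t<T$ at which its input would bring the energy above $Q$, and play zero from that round on. The probability of $\mathcal A$ equals the probability that the modified learner never stops and $\mathcal A$ occurs. In both worlds, this event is the same function of $\zeta_{1:T-1}$, $\phi$, $e$ and the learner's coins.

Fix the last three. Since $\Delta$ is strictly causal, $u_t$ is a function of $\zeta_{1:t-1}$. Given $\zeta_{1:t-1}$, the law of $\zeta_t$ is $\mathcal N(0,\sigma^2)$ in world 0 and $\mathcal N(u_t,\sigma^2)$ in world 1. By the chain rule, the KL divergence is at most $Q/(2\sigma^2)=\eta^2/2$. Pinsker's inequality bounds the total variation distance by $\eta/2$. ∎

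### 5.2 Proof of Theorem 3 for Strongly Convex Losses

Take $\ell_t(y,u)=(y+16p_t)^2+u^2$. On a plant $G$,

$$J(v)-J(0)=2\langle z+16p,Gv\rangle+\|Gv\|_2^2+\|v\|_2^2.$$

**World 0.** The regret is at least $J(u)-J(0)\ge\mathcal E$. Markov's inequality gives $\mathbb P_0(\mathcal E>Q)\le\eta$. By Lemma 5.2, $\mathbb P_1(\mathcal E>Q)\le2\eta$.

**World 1.** The learner's cost satisfies

$$J(u)-J(0)\ge\mathcal E-34\epsilon\sqrt{T\mathcal E}. \tag{5.1}$$

The right side is always at least $-289\epsilon^2T$. When $\mathcal E\le Q$, it is at least $-\frac18\epsilon^2T-2312Q$, by the AM–GM inequality. Since $578\eta\le\frac18$,

$$\mathbb E_1[J(u)-J(0)]\ge-\tfrac14\epsilon^2T-2312Q.$$

Now take the comparator $v=-\frac\epsilon2z$. Lemma 5.1 gives $\mathbb E\langle z+16p,\Delta z\rangle\ge-\epsilon T+2\epsilon T$. Hence

$$\mathbb E_1[J(v)-J(0)]\le-\epsilon^2T+\tfrac{\epsilon^2}4\cdot2T=-\tfrac12\epsilon^2T. \tag{5.2}$$

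Subtracting, the expected regret is at least $\frac14\epsilon^2T-2312Q$. ∎

### 5.3 Proof of Theorem 3 for Convex Losses

Without curvature, the adversary charges for exploration by aligning a linear loss with the learner's previous input. This resembles the obstruction to bandit learning against fully adaptive adversaries [ADX10].

Let $a_1=0$ and $a_t=\mathrm{clip}_1(u_{t-1})$, so that $\|a\|_2^2\le\mathcal E$. Redefine $p_{T+1}=0$ and take

$$\ell_t(y,u)=6+(p_t+a_t)y-\tfrac12p_{t+1}u+(|y|-2)_+^2+(|u|-1)_+^2.$$

These losses are nonnegative and satisfy Assumption 2. Up to a term that does not depend on $v$,

$$J(v)=\langle p,(G-G_0)v\rangle+\langle a,Gv\rangle+W(v),$$

where $W\ge0$ collects the two quadratic penalties. Assumption 1 gives $W(\pm z)=0$.

For all real $x$, we have $\frac12x\,\mathrm{clip}_1(x)+(|x|-1)_+^2\ge\frac7{16}x^2$. Hence $\langle a,G_0u\rangle+W(u)\ge\frac7{16}\mathcal E$. Comparing with the better of $v=\pm z$ yields

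$$\mathrm{Regret}\ge\tfrac7{16}\mathcal E+\langle p+a,(G-G_0)u\rangle+\big|\langle p,(G-G_0)z\rangle+\langle a,Gz\rangle\big|. \tag{5.3}$$

Define the observable statistic $S=\langle a,G_0(y-G_0u)\rangle$ and the event $\mathcal A=\{\mathcal E+|S|\le Q\}$.

**World 0.** Here $y-G_0u=z$, so (5.3) reads $\mathrm{Regret}\ge\frac7{16}\mathcal E+|S|$. Thus $\mathbb E_0[\mathcal E+|S|]\le3N$ and $\mathbb P_0(\mathcal A^c)\le\eta$. By Lemma 5.2, $\mathbb P_1(\mathcal A^c)\le2\eta$.

**World 1.** Here $y-G_0u=z+\Delta u$, so

$$\langle a,Gz\rangle=S-\langle a,G_0\Delta u\rangle+\langle a,\Delta z\rangle.$$

Both $|\langle p,\Delta u\rangle|$ and $|\langle a,\Delta z\rangle|$ are at most $\epsilon\sqrt{T\mathcal E}$. Also $|\langle a,\Delta u\rangle|+|\langle a,G_0\Delta u\rangle|\le\frac32\epsilon\mathcal E$. Since $\epsilon\le\frac1{128}$, (5.3) gives

$$\mathrm{Regret}\ge\tfrac14\mathcal E-2\epsilon\sqrt{T\mathcal E}+|X+S|\ge|X+S|-4\epsilon^2T.$$

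On $\mathcal A$ we have $|S|\le Q$, and we always have $X\le\epsilon T$. Hence $|X+S|\ge X-Q-\epsilon T\,\mathbb 1_{\mathcal A^c}$. By Lemma 5.1,

$$\mathbb E_1[\mathrm{Regret}]\ge\Big(\frac18-2\eta-\frac1{32}\Big)\epsilon T-Q\ge\frac{\epsilon T}{16}-Q.\qquad∎$$

### 5.4 Concluding the Lower Bounds in Theorems 1 and 2

Let $\mathcal G$ be as in Theorem 1, and let $N\ge1$ bound the regret on $G_0$. We claim that

$$\mathrm{Reg}_q(\mathsf{alg},\mathcal G)+N\gtrsim\Phi_q(N,\mathcal G)/\log T. \tag{5.4}$$

The regret in world 0 is nonnegative, so the claim is trivial if $N>T/2$. Otherwise, we choose $H\in\mathcal G$ with

$$\|H\|_2\le N^{-1/2},\qquad \|H\|_{\mathcal H_\infty}\ge\tfrac14\omega_{\mathcal G}(N^{-1/2}),\qquad \tau(H)\le\tfrac T2\|H\|_{\mathcal H_\infty}.$$

In case (i), any $H$ with the first two properties has the third for large $T$. Indeed, $\tau(H)\le\kappa(1+\log T)$, while $\|H\|_{\mathcal H_\infty}\ge\frac14T^{-1/2}$ by (3.1). In case (ii), take the moving average of Lemma 3.1. It has $\tau(H)=\frac{h+1}2\|H\|_{\mathcal H_\infty}$ with $h\le T-1$.

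Set $\Delta=c'H/\sqrt{\log T}$ for a small universal $c'$. By admissibility, $G_0$ and $G_0+\Delta$ lie in $\mathcal G$. Theorem 3 now gives (5.4).

For Theorem 1, take $N=\max\{1,\mathrm{Reg}_q(\mathsf{alg},\mathcal G)\}$. Then $N\gtrsim\Phi^\star_q(\mathcal G)/\log T\ge\sqrt T/\log T$. So for large $T$ we have $N>1$, and $N$ equals the regret.

For Theorem 2(a), take $N=\mathrm{Reg}_q(\mathsf{alg},\mathcal G_{\rm one})$. This exceeds 1 by the previous paragraph, and it is at most $\mathrm{Reg}_q(\mathsf{alg},\mathcal G_\psi)$. Apply (5.4) to $\mathcal G_\psi$. ∎

## 6 Analysis of the Algorithm

### 6.1 Estimation of Linear Functionals

**Proposition 6.1 (Guarantee for Algorithm 1).** Suppose that $m\le T^3$ and $2nr\le T$. With probability at least $1-1/T$,

$$\max_j|\hat\mu_j-\langle k_j,G\rangle|\le3400\sqrt{\log T/n}.$$

The proof uses the following self-normalized bound. Its small-ball step is a special case of [CW01], which we prove directly.

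**Lemma 6.2.** Let $\xi$ be a standard Gaussian vector, and let $Y=b+F\xi$ for a fixed vector $b$ and square matrix $F$. With probability at least $7/8$,

$$|\xi^\top Y-\mathrm{tr}F|\le150\|Y\|_2.$$

*Proof.* Let $U=\mathbb E\|Y\|_2^2=\|b\|_2^2+\|F\|_{\rm F}^2$, and assume $U>0$. The variable $\xi^\top Y$ has mean $\mathrm{tr}F$ and variance at most $2U$. By Chebyshev's inequality, its squared deviation exceeds $32U$ with probability at most $1/16$.

In a suitable orthonormal basis, $Y$ has independent coordinates $\mathcal N(b_i,\sigma_i^2)$. For $s>0$, the inequality $e^{-x}\le(1+2x)^{-1/2}$ gives

$$\mathbb Ee^{-s\|Y\|_2^2}=\prod_i\frac{e^{-sb_i^2/(1+2s\sigma_i^2)}}{\sqrt{1+2s\sigma_i^2}}\le\prod_i\big(1+2s\sigma_i^2+2sb_i^2\big)^{-1/2}\le(2sU)^{-1/2}.$$

Markov's inequality with $s=350/U$ gives $\mathbb P(\|Y\|_2^2\le U/700)\le\sqrt{e/700}\le1/16$. Finally, $32\cdot700\le150^2$. ∎

*Proof of Proposition 6.1.* Condition on $z$, and analyze the procedure without clipping. The diagonal entries of $\Sigma$ are at most 2, so each input exceeds 1 in magnitude with probability at most $2T^{-4}$. Hence, with probability at least $1-1/(2T)$, the clipped and unclipped procedures agree. In that case every trial has $\|\bar y\|_2\le2\sqrt n$.

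*One trial.* Given the past, $\bar y=\bar z+\rho\,\mathcal T\Sigma^{1/2}\xi$ for a fixed vector $\bar z$. Here $\mathcal T_{t,s}=G^{[t-s]}$ when $t>n$ and $s<t$, and all other entries vanish. Each of the last $n$ rows contains all lags $1,\dots,n$. Therefore

$$\mathrm{tr}(K_j^\top\mathcal T)=n\langle k_j,G\rangle.$$

Apply Lemma 6.2 with $F=\rho\Sigma^{-1/2}K_j^\top\mathcal T\Sigma^{1/2}$. With conditional probability at least $7/8$,

$$\Big|\frac{\xi^\top Y_j}{\rho n}-\langle k_j,G\rangle\Big|\le\frac{150\|Y_j\|_2}{\rho n}. \tag{6.1}$$

By the Azuma–Hoeffding inequality, except with probability $me^{-r/32}\le1/(2T)$, every $j$ violates (6.1) in fewer than $r/4$ trials.

*Noisy trials.* Circulant matrices commute, so

$$\sum_j\lambda_j\|Y_j\|_2^2=\bar y^\top\Sigma^{-1}(\Sigma-I)\bar y\le\|\bar y\|_2^2.$$

The noisy indices therefore carry at most $1/8$ of the weight, and the total unnormalized weight grows by a factor of at most $9/8$ per trial. If $j$ is noisy in $r_j$ trials, then $2^{r_j}\le m(9/8)^r$. Thus $r_j\le\log_2m+0.17r<r/4$.

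For each $j$, more than half of the trials therefore satisfy (6.1) and are not noisy. Each such trial has error at most $150\sqrt8\cdot2\sqrt n/(\rho n)\le3400\sqrt{\log T/n}$. So does the median. ∎

### 6.2 Regret with an Inexact Model

**Proposition 6.3 (Guarantee for Algorithm 2).** Suppose that $|u_t|\le1$ for $t\le T_0$ and that $\|\hat G\|_1\le1$. Let $\epsilon=\|G-\hat G\|_{\mathcal H_\infty}$. For every noise and loss sequence of regime $q$,

$$\mathrm{Regret}\lesssim T_0+\sqrt{T(1+\tau(\hat G))\log T}+T\epsilon^q.$$

*Proof.* We have $|u_t|\le R$ and $|y_t|\le2R$. Hence $|g^y_t|,|g^u_t|\le\Lambda$ and $\|\mathbf v_t\|_\infty\le2R$.

Fix a comparator $M$. Since $z=y-Gu$,

$$u^M=My-(MG)u.$$

The filter $MG$ is strictly causal, with $\|MG\|_1\le R$. So $u^M_t=\langle\beta^\star,\mathbf v_t\rangle$ for a fixed vector with $\|\beta^\star\|_1\le2R$. Also $|u^M_t|\le R$.

Let $d=u-u^M$. The two output sequences differ by $Gd$. Set $g=g^u+\hat G^\top g^y$, where $\hat G^\top$ is the transpose of $\hat G$ acting on $\mathbb R^T$. Then $|g_t|\le2\Lambda$, and Assumption 2 gives

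$$J(u)-J(u^M)\le\underbrace{\langle g,d\rangle}_{\text{linearized regret}}+\underbrace{\langle g^y,(G-\hat G)d\rangle-(q-1)\|d\|_2^2}_{\text{model error}}.$$

*Model error.* This term is at most $\Lambda\epsilon\sqrt T\|d\|_2-(q-1)\|d\|_2^2$. That is at most $2\Lambda R\epsilon T$ for $q=1$, and at most $\Lambda^2\epsilon^2T/4$ for $q=2$.

*Linearized regret.* The first $T_0$ rounds contribute at most $4\Lambda RT_0$. For $t>T_0$, the bound $|u^M_t|\le R$ implies $\chi_t(\tilde u_t-u^M_t)\ge|\tilde u_t-u_t|$. Therefore

$$g_td_t\le g_t(\tilde u_t-u^M_t)+2\Lambda|\tilde u_t-u_t|\le(g_t+2\Lambda\chi_t)\langle\beta_t-\beta^\star,\mathbf v_t\rangle.$$

Expanding $g$ and exchanging the order of summation gives

$$\sum_{t>T_0}g_td_t\le\sum_{t>T_0}\langle\nabla_t,\beta_t-\beta^\star\rangle+\sum_{t>T_0}g^y_t\sum_{i=1}^{t-T_0-1}\hat G^{[i]}\langle\beta_{t-i}-\beta_t,\mathbf v_{t-i}\rangle.$$

Since $\|\nabla_t\|_\infty\le8\Lambda R$, the loss of each vertex lies in $[-V,V]$. The standard guarantee for exponential weights bounds the first sum by $\log(4T)/\nu+\nu V^2T/2$.

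The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|\beta_{t+1}-\beta_t\|_1\le2R\nu V$. The second sum is thus at most $4\Lambda R^2\nu VT\tau(\hat G)$. The choice of $\nu$ completes the proof. ∎

### 6.3 Concluding the Upper Bounds in Theorems 1 and 2

All inputs are bounded by $R$, so the regret is always $O(T)$. We may therefore assume $2nr\le T$, since otherwise $T\lesssim N\log T$. We may also work on the event of Proposition 6.1, whose failure adds $O(1)$ to the expected regret. On this event, all estimates are accurate to within $\delta$.

Every frequency is within $1/T$ of the grid that defines $\mathcal F$. Moving the frequency by at most $1/T$ changes $e^{-\iota\theta i}$ by at most $2\min\{i,T\}/T$. So every filter $H$ satisfies

$$\|H\|_{\mathcal H_\infty}\le2\max_{f\in\mathcal F}|f(H)|+2\tau(H)/T. \tag{6.2}$$

*Proof of Theorem 2(b).* Let $G\in\mathcal G_\psi$ and $h_\star=h_\psi(N)\le n$.

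We first check that $G_{\le h_\star}$ is feasible in step 2. The quantity $|\langle k_{f,h},G-G_{\le h_\star}\rangle|$ vanishes for $h\le h_\star$. For $h>h_\star$, it is at most $\psi(h_\star+1)/\sqrt h\le N^{-1/2}\le\delta$.

Hence $\hat G$ has length at most $h_\star$, and $\tau(\hat G)\le h_\star$. The constraints at $h=h_\star$ give $|f(\hat G-G_{\le h_\star})|\le3\delta\sqrt{h_\star}$ for every $f$. By (6.2) and Lemma 3.1,

$$\|\hat G-G\|_{\mathcal H_\infty}\le6\delta\sqrt{h_\star}+\frac{4h_\star}T+\psi(h_\star+1)\lesssim\sqrt{\frac{h_\star\log T}N}\lesssim\sqrt{\log T}\;\omega_{\mathcal G_\psi}(N^{-1/2}).$$

Moreover, $T_0=2nr\lesssim N\log T$. Lemma 3.1 and (3.1) give

$$\sqrt{Th_\star}\le N+Th_\star/N\le4\Phi_q(N,\mathcal G_\psi).$$

Proposition 6.3 now proves the claim. ∎

*Proof of the upper bound in Theorem 1.* Case (ii) follows from Theorem 2(b) by optimizing $N$. In case (i), we change the first two steps of Algorithm 3.

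Fix $N$ and put $\epsilon_0=\omega_{\mathcal G}(2\delta+\kappa/n)$. By (3.1), $\epsilon_0\lesssim\sqrt{\log T}\,\omega_{\mathcal G}(N^{-1/2})$. For $f\in\mathcal F$, consider the convex set

$$\mathcal C_f=\{H_{\le n}:H\in\mathcal G,\ f(H)>\epsilon_0\}\subseteq\mathbb R^n.$$

If $H\in\mathcal G$ and $\|H_{\le n}\|_2\le2\delta$, then $\|H\|_2\le2\delta+\kappa/n$, and so $f(H)\le\epsilon_0$. Thus $\mathcal C_f$ is disjoint from the centered ball of radius $2\delta$. By the separation theorem, there is a unit vector $k_f$ with $\langle k_f,x\rangle\ge2\delta$ for all $x\in\mathcal C_f$.

Run Algorithm 1 on the vectors $k_f$. Choose any $\hat G\in\mathcal G$ that agrees with all estimates to within $2\delta$, or $\hat G=0$ if there is none. On our event, the true plant qualifies.

Let $H=(G-\hat G)/2$. Both $H$ and $-H$ lie in $\mathcal G$, and $|\langle k_f,H\rangle|\le\frac32\delta$. So neither of their truncations lies in $\mathcal C_f$, which means $|f(H)|\le\epsilon_0$ for every $f$.

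Every member of $\mathcal G$ has $\tau\le\kappa(1+\log T)$. Hence (6.2) and (3.1) give

$$\|G-\hat G\|_{\mathcal H_\infty}\lesssim\sqrt{\log T}\,\omega_{\mathcal G}(N^{-1/2}).$$

By Proposition 6.3, the regret is $\lesssim(\Phi_q(N,\mathcal G)+\sqrt T)\log T$. Since $\Phi_q\ge\sqrt T$, optimizing over $N$ completes the proof. ∎

## 7 Concluding Remarks

For the classes studied here, the cost of not knowing the plant is determined by how large a model error can be in $\mathcal H_\infty$ while staying small in $\mathcal H_2$. Exploring first and then committing is optimal up to logarithmic factors. The length of the model can be chosen from the data at no further cost, but the amount of exploration cannot.

Three questions remain. First, the lower bound for $q=1$ uses adaptive losses, as the model of [SSH20] permits, and we make no claim that the same formula holds for oblivious convex losses. Second, we treated scalar inputs and outputs, so the joint dependence on dimension and decay is open. Third, the upper bound in Theorem 1 uses convexity of the plant class, and non-convex classes, such as all plants of a given order, may need a different complexity measure.
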